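# A Polylogarithmic Lower Bound on the Depth of Fairness Audits for Outlier Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Davidson and Ravi test the output of an outlier detector by searching for a disjunction of protected status variables (PSVs) that is much more common among outliers than among normal points. The search is **NP**-hard. A natural substitute is an audit of depth $t$, which verifies exact fairness on every combination of at most $t$ PSVs. With $k$ outliers, any depth above $\log_2 k$ is known to certify complete fairness. We prove that a power of $\log k$ is necessary for even a very weak guarantee. For every fixed $\delta>0$ and all $t\le(\log k)^{1/6-\delta}$, we construct outputs with at most $k$ outliers and about $\sqrt k$ PSVs that pass the audit, although one disjunction covers every outlier and only a $k^{-1/2+o(1)}$ fraction of the normal points. The exponent $1/2$ is optimal: depth three already limits the disparity to $O(\sqrt{k\log k})$, however many normal points there are. No complexity assumption is used.

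## 1 Introduction & Motivation

An outlier detection (OD) algorithm singles out a few people for suspicion, so it matters whether its choices fall unevenly on protected groups. Davidson and Ravi [6] show with eight people that an output can be fair for each PSV separately and unfair for two PSVs together. They therefore search all disjunctions of PSVs, and they prove that this search is **NP**-hard.

Their example shows that an audit must combine at least two PSVs. It leaves open whether combining a few more would settle the matter. Call an output *$t$-fair* if every group defined by the values of at most $t$ PSVs has exactly the population's outlier rate. The *disparity* of a disjunction $X$ is $P(X\mid\text{Outlier})/P(X\mid\text{Normal})$. We study $R_t(k)$, the largest disparity in a $t$-fair output with at most $k$ outliers.

| Outlier profiles | Normal profiles |
|---|---|
| 100, 010, 001, 111 | 000, 110, 101, 011 |

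**Table 1.** A 2-fair output on three binary PSVs.

**A Motivating Example.** In Table 1, each setting of any two PSVs occurs once in each class. The disjunction of all three covers four outliers and three normal points, so its disparity is $4/3$. This parity pattern extends to every $t$, but its disparity is then only $2^t/(2^t-1)$. One might guess that the unfairness hidden from an audit always shrinks quickly with depth. Table 2 shows otherwise: the worst-case exponent stays the same from depth three up to a power of $\log k$.

| Depth $t$ | $R_t(k)$ | Source |
|---|---|---|
| $1$ or $2$ | $\Theta(k)$ | Proposition 1(a) |
| $3\le t\le(\log k)^{1/6-\delta}$, fixed $\delta>0$ | $k^{1/2\pm o(1)}$ | **Theorems 1 and 2** |
| $t>\log_2k$ | $1$ | known; Proposition 1(b) |

**Table 2.** The disparity that can survive an exact audit when the number of PSVs is unrestricted.

**Earlier Work.** Kearns et al. [9] study unfairness that is invisible on single attributes. Molina and Loiseau [12] bound intersectional unfairness using marginal information, and higher-order marginal fairness is considered in [10].

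The closest mathematical work is approximate inclusion–exclusion. Linial and Nisan [11] show that, for $t=O(\sqrt m)$, the intersections of at most $t$ of $m$ sets determine the size of their union up to a factor $\Theta(m/t^2)$. See [8] for larger $t$, [4] for a formulation through indistinguishable distributions, and [13] for adaptive queries. The Linial–Nisan bound counts sets (PSVs), whereas we count people. Realizing such examples with $t$-wise independent sample spaces gives $R_t(k)\ge k^{\Omega(1/t)}$ for fixed $t$. That route cannot avoid the factor $1/t$, because those spaces have $m^{\Omega(t)}$ points [1] and the disparity is at most $m$. We obtain the optimal exponent $1/2$, and we retain it for polylogarithmic $t$. That logarithmic depth determines everything is classical [7, 8].

**Core Idea.** We hash the PSVs into buckets using a short seed, and each person receives all the PSVs in a few buckets. The hash is far from $t$-wise independent. However, Behrend's sphere argument [3] makes certain Fourier characters of the hash values average to exactly zero. Related uses of progression-free sets appear in [5], to isolate diagonal terms, and in [2], to avoid several equations at once.

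The main difficulty is that counts of people depend only on the *set* of occupied buckets, while characters also depend on multiplicities. We reconcile the two with an adaptive hybrid argument that needs only $t^2$ hash coordinates. Its additive loss is in the spirit of the Briançon–Skoda theorem of commutative algebra, which we do not use. This polynomial bound is what lets $t$ grow as a power of $\log k$.

**Organization.** Section 2 fixes notation. Section 3 proves the upper bounds, and Section 4 gives the construction. Section 5 applies both to the tests of [6], and Section 6 discusses limitations.

## 2 Notation and Definitions

### 2.1 Depth and Disparity

An *output* is a partition of a finite data set into nonempty sets $\mathbb O$ of outliers and $\mathbb N$ of normal points. Each point $x$ has a value $x(p)\in\{0,1\}$ for each PSV $p\in\mathbb P$. Different points may have the same profile of values. A *descriptor* is a set $X\subseteq\mathbb P$. As in [6], it *covers* $x$ if $x(p)=1$ for some $p\in X$. We write $\log$ for $\log_2$.

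**Definition 2.1 ($t$-Fairness)** *An output is **$t$-fair** if every assignment of values to at most $t$ PSVs is satisfied by the same fraction of $\mathbb O$ as of $\mathbb N$.*

Equivalently, every polynomial of degree at most $t$ in the PSVs has the same average on both classes. It suffices to check the monomials $\prod_{p\in S}x(p)$ with $1\le|S|\le t$.

**Definition 2.2 (Disparity)** *Let $X$ cover at least one outlier of a 1-fair output. Its **disparity** is the fraction of $\mathbb O$ it covers divided by the fraction of $\mathbb N$ it covers. $R_t(k)$ is the supremum of this ratio over all $t$-fair outputs with $|\mathbb O|\le k$ and all such $X$.*

### 2.2 A Fourier Notation

Let $F$ be the field of prime order $q$. For vectors or matrices $\xi,y$ over $F$ of the same shape, let $\chi_\xi(y)=\exp(2\pi\mathrm i\langle\xi,y\rangle/q)$. Every complex function of $y$ has a unique expansion $f=\sum_\xi\hat f(\xi)\chi_\xi$. Its *frequencies* are the $\xi$ with $\hat f(\xi)\ne0$. Its *norm* is $\sum_\xi|\hat f(\xi)|$. This norm is submultiplicative and bounds $|f|$.

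**Definition 2.3 (Convex Vectors)** *An integer vector is **convex** if its entries sum to zero and all but one are positive. Its **size** is the sum of its positive entries. A vector over $F$ is **$K$-convex** if it equals $c\lambda \bmod q$, where $c\in F\setminus\{0\}$ and $\lambda$ is convex of size less than $K$.*

In particular, the one-entry vector $(0)$ is convex of size zero.

## 3 What an Audit Guarantees

### 3.1 Overview

We first record the two easy rows of Table 2. We then prove the square-root bound for depth three.

**Proposition 1** *(a) For $k\ge4$, we have $k/4\le R_2(k)\le R_1(k)\le k$. (b) If $k<2^t$, then $R_t(k)=1$.*

**Proof:** (a) A PSV that covers an outlier covers at least a $1/k$ fraction of each class, which gives the upper bound. For the lower bound use $k-1$ PSVs. The outliers are the unit vectors and the all-ones vector. A $4/k$ fraction of the normal points is spread uniformly over all profiles, and the rest have the zero profile. In both classes, each PSV has frequency $2/k$ and each pair has frequency $1/k$. The descriptor $\mathbb P$ has disparity at least $k/4$.

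(b) This is the standard argument for null designs [7]. We claim that a nonzero real function $f$ on the cube that is orthogonal to all polynomials of degree at most $t$ has at least $2^t$ positive values. This is clear for $t=0$. For $t\ge1$, choose a coordinate $p$ that is not constant on the support, and apply induction to $f\cdot x(p)$ and $f\cdot(1-x(p))$. The function $P(\cdot\mid\mathbb O)-P(\cdot\mid\mathbb N)$ has at most $k$ positive values, so it is zero. ■

### 3.2 Depth Three

**Theorem 1** *In a 3-fair output with $k$ outliers and any number of normal points, every descriptor has disparity at most $2\sqrt{k(1+\ln k)}$.*

**Proof:** Give each outlier mass 1 and each normal point mass $k/|\mathbb N|$. Every polynomial of degree at most three then has the same weighted sum on both classes. Suppose $X$ covers $\kappa$ outliers and normal mass $\mu$, so its disparity is $\kappa/\mu$. Each PSV in $X$ covers at most $\mu$ outliers.

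**Part 1:** Let $I\subseteq X$. Suppose each $p\in I$ has at least $j\ge1$ *private* outliers, meaning outliers covered by $p$ and by no other member of $I$. We claim that $|I|\le4\mu^2/j$.

Build $J\subseteq I$ greedily. Add a PSV whenever it covers normal mass greater than $j/2$ that $J$ does not yet cover. At the end $|J|\le2\mu/j$. Each $p\in I$ then covers mass at most $j/2$ in the set $\mathbb N'$ of normal points missed by $J$.

View points as vectors in $\{0,1\}^I$. Let $V\subseteq\mathbb R^I$ be the orthogonal complement of the outliers covered by $J$. Its codimension is at most $|J|\mu$. For $w\in V$ and $p\in J$, the nonnegative cubic $x(p)\langle w,x\rangle^2$ vanishes on $\mathbb O$, and hence on $\mathbb N$. So $\langle w,x\rangle=0$ on $\mathbb N\setminus\mathbb N'$.

The private outliers give $\sum_{x\in\mathbb O}\langle w,x\rangle^2\ge j$ for every unit vector $w$. Sum this over an orthonormal basis of $V$ and transfer the sum to $\mathbb N$. Bessel's inequality gives
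$$j\dim V\le\frac{k}{|\mathbb N|}\sum_{x\in\mathbb N'}\sum_{p\in I}x(p)\le\frac{j|I|}{2}.$$
Thus $|I|/2\le\operatorname{codim}V\le2\mu^2/j$, proving the claim.

**Part 2:** Let $\operatorname{cov}(I)$ be the number of outliers covered by $I$. For $\theta=0,\dots,k$, put
$$\Phi(\theta)=\max_{I\subseteq X}\bigl(\operatorname{cov}(I)-\theta|I|\bigr).$$
Then $\Phi(0)=\kappa$ and $\Phi(k)=0$. In an inclusion-minimal maximizer $I_\theta$, every PSV has at least $\theta+1$ private outliers. By Part 1,
$$\Phi(\theta)-\Phi(\theta+1)\le|I_\theta|\le4\mu^2/(\theta+1).$$
Summing gives $\kappa\le4\mu^2(1+\ln k)$. Therefore $\kappa/\mu\le2\sqrt{\kappa(1+\ln k)}$, and $\kappa\le k$ finishes the proof. ■

## 4 Unfairness That Survives a Deep Audit

### 4.1 Overview

Fix $t\ge2$ and put $r=t^2$. The buckets are the elements of $F^r$. Let $\mathcal Z$ be the family of nonempty sets of at most $t$ buckets, so $|\mathcal Z|\le q^{t^3}$. The construction has three steps.

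1. We find a function on $\mathcal Z$ whose frequencies all have a convex row.
2. We find a small hash family under which such frequencies average to zero.
3. We turn the function and the hash family into people.

### 4.2 A Set Function with Convex Frequencies

Let $M$ be a function on sets of buckets. For $y\in F^{r\times s}$, write $M_s(y)$ for the value of $M$ on the set of columns of $y$. Repeated columns count once.

**Lemma 1** *Let $q>(r+1)^r$ be prime. There is a function $M:\mathcal Z\to\mathbb Z$ such that:*

*(a) $M$ has the same value $c\ge1$ on all singletons;*

*(b) $|M|\le q^{2t^3}$;*

*(c) for $2\le s\le t$, every frequency of $M_s$ has a $t!$-convex row.*

**Proof:** We first allow complex values. At stage $s=1,\dots,t$, we define $M$ on sets of size at most $s$ with the following properties.

- $M_1$ is a positive integer constant.
- For $j\le s$, the function $M_j$ has integer Fourier coefficients and norm at most $\prod_{i=2}^sq^{(i+1)^2}$.
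- For $j\le s$, every frequency of $M_j$ has at least $r-\binom{s-1}{2}$ rows that are $s!$-convex.

At stage 1 take $M=1$. Now let $s\ge2$, and suppose stage $s-1$ is complete.

**Part 1 (operators on one row):** Let $\pi$ be a partition of $\{1,\dots,s\}$ into $|\pi|$ blocks. Let $D_\pi\subseteq F^s$ consist of the vectors that are constant on each block. For $\xi\in F^s$, let $\xi/\pi\in F^{|\pi|}$ be its vector of block sums. Under the identification $D_\pi\cong F^{|\pi|}$, the restriction of $\chi_\xi$ is $\chi_{\xi/\pi}$.

Taking block sums preserves convexity and does not increase size. Conversely, let $\lambda\in\mathbb Z^{|\pi|}$ be convex of size less than $(s-1)!$. Split each positive entry of $s\lambda$ into positive integers, one for each position of its block. In the remaining block, put 1 in all positions but one, and choose the last entry to make the total zero. The result is convex, has block sums $s\lambda$, and has size at most $s((s-1)!-1)+s-1<s!$.

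Since $s$ is invertible in $F$, we can therefore fix a map $L_\pi:F^{|\pi|}\to F^s$, not necessarily linear, with two properties. It satisfies $L_\pi(\eta)/\pi=\eta$ for all $\eta$, and it sends $(s-1)!$-convex vectors to $s!$-convex vectors. Define a linear operator on functions on $F^s$ by
$$P_\pi\chi_\xi=\chi_{L_\pi(\xi/\pi)}.$$
Then $P_\pi g$ agrees with $g$ on $D_\pi$ and depends only on the restriction of $g$ to $D_\pi$.

The *pattern* of a vector is the partition of its positions into classes of equal entries. Let $Q_\sigma$ be multiplication by the indicator of pattern $\sigma$, and write $\pi\wedge\sigma$ for the common refinement. A vector of pattern $\sigma$ lies in $D_\pi$ exactly when $\pi\wedge\sigma=\pi$. Hence
$$\mathrm{Id}=P_\pi+\sum_{\sigma:\ \pi\wedge\sigma\ne\pi}Q_\sigma(\mathrm{Id}-P_\pi).\tag{1}$$

**Part 2 (expanding row by row):** We apply (1) to rows $1,\dots,r$ of a function on $F^{r\times s}$, in order. Start with the one-block partition $\pi_0$. Whenever a summand containing $Q_\sigma$ is chosen, refine the current partition by $\sigma$ before treating the next row. This gives $\mathrm{Id}=\sum_\tau T_\tau$.

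Explicitly, $\tau$ is a possibly empty sequence $(v_1,\sigma_1),\dots,(v_j,\sigma_j)$ with $v_1<\dots<v_j$, such that each $\pi_i=\pi_{i-1}\wedge\sigma_i$ differs from $\pi_{i-1}$. Put $v_0=0$ and $v_{j+1}=r+1$. The operator $T_\tau$ is the tensor product of

- $Q_{\sigma_i}(\mathrm{Id}-P_{\pi_{i-1}})$ on row $v_i$, for $1\le i\le j$, and
- $P_{\pi_i}$ on each row strictly between $v_i$ and $v_{i+1}$, for $0\le i\le j$.

Call $\tau$ *incomplete* if $\pi_j$ has fewer than $s$ blocks. Each refinement adds a block, so an incomplete sequence has $j\le s-2$.

Let $f(y)$ be the value of $M$ on the column set of $y$ if $y$ has a repeated column, and let $f(y)=0$ otherwise. Define
$$H=\sum_{\tau\text{ incomplete}}T_\tau f.$$
For any other $\tau$, the function $T_\tau f$ vanishes at $y$ unless rows $v_1,\dots,v_j$ have patterns $\sigma_1,\dots,\sigma_j$. Those patterns force all columns of $y$ to be distinct. Consequently,
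$$H(y)=f(y)\quad\text{whenever }y\text{ has a repeated column}.\tag{2}$$

**Part 3 (frequencies of $H$):** Fix an incomplete $\tau$ and let $\pi=\pi_j$. All the spaces $D_{\pi_i}$ and $D_{\sigma_i}$ lie in $D_\pi$. So each row operator of $T_\tau$ depends only on the restriction of its argument to $D_\pi$. It follows that $T_\tau f$ depends only on the values of $f$ on matrices whose rows all lie in $D_\pi$.

On those matrices, $f$ agrees with the function $f_\pi$ that applies $M_{|\pi|}$ to one fixed column from each block. Thus $T_\tau f=T_\tau f_\pi$. The Fourier expansion of $f_\pi$ is that of $M_{|\pi|}$, with zero columns inserted in the frequencies.

Take a frequency of $M_{|\pi|}$ and an $(s-1)!$-convex row $\eta$ of it, in a position other than $v_1,\dots,v_j$. On that row $T_\tau$ acts as some $P_{\pi_i}$. This operator takes block sums of $\eta$ and then applies $L_{\pi_i}$, so it produces a single $s!$-convex row. At most $s-2$ positions were excluded. Every frequency of $H$ therefore has at least
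$$r-\binom{s-2}{2}-(s-2)=r-\binom{s-1}{2}$$
rows that are $s!$-convex.

**Part 4 (coefficients of $H$):** Expanding over pairs of positions writes a pattern indicator as a signed sum of at most $2^{\binom s2}$ subspace indicators. Each subspace indicator has norm 1 and Fourier coefficients in $q^{-s}\mathbb Z$. Each $P_\pi$ preserves integrality of coefficients and does not increase the norm. Hence $q^{s^2}H$ has integer Fourier coefficients.

Our assumption on $q$ gives
$$q\ge\max\{2^{1+\binom s2},\ 1+rs^s,\ s!\}.$$
So each incomplete $T_\tau$ multiplies the norm by at most $q^s$. There are at most $(1+rs^s)^s\le q^s$ incomplete sequences. The norm of $H$ is thus at most $q^{2s}$ times the bound from stage $s-1$.

**Part 5 (completing the induction):** Define $M'=s!\,q^{s^2}M$ on sets of size less than $s$. For a set $Y$ of size $s$, let $M'(Y)$ be $q^{s^2}$ times the sum of $H$ over the $s!$ orderings of $Y$. By (2), the formula
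$$M'_s(y)=q^{s^2}\sum_{\rho\in S_s}H(y^\rho)$$
holds for every $y$, including those with repeated columns. Here $y^\rho$ is $y$ with its columns permuted by $\rho$. Permuting columns preserves convexity of rows. The norm bound grows by a factor at most $s!\,q^{s^2+2s}\le q^{(s+1)^2}$. So $M'$ completes stage $s$.

After stage $t$, all norms are at most $q^{(t-1)(t+1)^2}\le q^{2t^3-1}$. Every frequency retains at least $r-\binom{t-1}2\ge1$ rows that are $t!$-convex. Finally, replace $M(Y)$ by $\sum_{z\in F\setminus\{0\}}M(zY)$. This only rescales frequencies, so (c) holds. The values are now integers, because $\sum_{z\ne0}\chi_\xi(zy)\in\{q-1,-1\}$. Properties (a) and (b) follow. ■

### 4.3 A Small Hash Family

**Lemma 2** *Let $d\ge r$ and $B\ge2$ be integers, let $U=B(r+1)^d$, and let $q>t!\,U$ be prime. There are a set $A$ and maps $h_\omega:A\to F^r$, for $\omega\in\Omega$, with*
$$\frac{B^{d^2}}{(dU^2)^{rd}}\le|A|\le B^{d^2},\qquad|\Omega|\le q^{d(d+r)},$$
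*and the following property. If $2\le s\le t$, the elements $a_1,\dots,a_s\in A$ are distinct, and $\xi\in F^{r\times s}$ has a $t!$-convex row, then*
$$\sum_{\omega\in\Omega}\chi_\xi\bigl(h_\omega(a_1),\dots,h_\omega(a_s)\bigr)=0.$$

**Proof:** Consider the $B^{d^2}$ tuples $a$ of $d$ integer polynomials in $\zeta$, each of degree less than $d$ with coefficients in $[0,B)$. For $v\in\{1,\dots,r\}$, expand
$$a=\sum_{i<d}b_{v,i}(a)\,(\zeta-v)^i,\qquad b_{v,i}(a)\in\mathbb Z^d.$$
The entries of $b_{v,i}(a)$ are nonnegative and less than $B\sum_{n<d}(v+1)^n\le U$. Each of the $rd$ squared lengths $\|b_{v,i}(a)\|_2^2$ therefore takes at most $dU^2$ values. Let $A$ be a largest class of tuples on which each of these squared lengths is constant. It has the stated size.

Put $\Pi_v=\prod_{u\ne v}(\zeta-u)$, where $u$ ranges over $\{1,\dots,r\}$. A seed $\omega$ consists of shifts $z_1,\dots,z_r\in F$ and a linear functional $\psi$ on $d$-tuples of polynomials over $F$ of degree less than $d+r-1$. There are $q^{d(d+r-1)+r}\le q^{d(d+r)}$ seeds. Reducing polynomials modulo $q$, define
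$$h_\omega(a)_v=\psi(\Pi_va)+z_v.$$

The expression $\sum_{u,j}\xi_{uj}h_\omega(a_j)_u$ is linear in the seed, so it suffices to show that it is not identically zero. If some row $u$ of $\xi$ has nonzero sum, then $z_u$ has a nonzero coefficient. Otherwise the expression equals $\psi(g)$, where
$$g=\sum_u\Pi_u\sum_j\xi_{uj}(a_j-a_1).$$
We show that $g\ne0$.

Let row $v$ of $\xi$ be $\gamma\lambda$, with $\gamma\ne0$ and $\lambda$ convex of size less than $t!$. Let $i$ be the least index for which the vectors $b_j=b_{v,i}(a_j)$ are not all equal. Every $a_j-a_1$ is divisible by $(\zeta-v)^i$. For $u\ne v$, the polynomial $\Pi_u$ contributes one more factor $\zeta-v$. The coefficient of $(\zeta-v)^i$ in $g$ is therefore
$$\gamma\,\Pi_v(v)\sum_j\lambda_jb_j .$$

The integer vector $\sum_j\lambda_jb_j$ is nonzero. Otherwise one $b_j$ would be an average of all the others with positive weights. As they lie on a common sphere, they would all be equal. The entries of this vector have absolute value less than $t!\,U<q$, so it remains nonzero modulo $q$. Also $\Pi_v(v)\ne0$ in $F$, since $q>r$. Hence $g\ne0$. ■

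### 4.4 The Construction

**Theorem 2** *Let $t\ge2$ and $0<\varepsilon<1/2$, and suppose that*
$$\log k\ge4000\,\varepsilon^{-4}\,t^6\log t.$$
*There is a $t$-fair output with $|\mathbb N|=|\mathbb O|\le k$ and at most $\sqrt k$ PSVs in which the descriptor $\mathbb P$ covers every outlier and at most a $k^{-1/2+\varepsilon}$ fraction of the normal points. In particular, $R_t(k)\ge k^{1/2-\varepsilon}$.*

**Proof:**

**Part 1 (parameters):** Set
$$\ell=\lceil4/\varepsilon\rceil,\qquad d=\ell r,\qquad B=\left\lfloor k^{1/((2+6/\ell)d^2)}\right\rfloor,\qquad m_0=B^{d^2}.$$
Since $9\le\ell\le4.5/\varepsilon$ and $\log(r+1)\le3\log t$, the hypothesis gives $\log k\ge3\ell d^3\log(r+1)$. Hence $B\ge(r+1)^{\ell d}$. In particular $B+1\le B^{1+1/\ell}$, so
$$m_0^{2+6/\ell}\le k\le m_0^{(2+6/\ell)(1+1/\ell)}.\tag{3}$$

Let $U=B(r+1)^d$ and choose a prime $q$ with $t!\,U<q\le2\,t!\,U$. Both lemmas apply, and we take $M$, $c$, $A$ and $\Omega$ from them. Since $d$ and $2\,t!$ are at most $(r+1)^d\le B^{1/\ell}$, we have $dU^2\le B^3$ and $q\le B^{1+2/\ell}$. Put $W=q^{4t^3}$. Then
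$$m_0^{1-3/\ell}\le|A|\le m_0,\qquad|\Omega|\le m_0^{1+4/\ell},\qquad W\le B^{8t^3}\le m_0^{1/\ell}.\tag{4}$$

**Part 2 (the people):** For $Z\in\mathcal Z$, define the integer
$$w(Z)=\sum_{Y\in\mathcal Z,\ Y\supseteq Z}(-1)^{|Y\setminus Z|}M(Y).$$
Möbius inversion gives
$$\sum_{Z\in\mathcal Z,\ Z\supseteq Y}w(Z)=M(Y)\qquad\text{for all }Y\in\mathcal Z.\tag{5}$$
Also $\sum_Z|w(Z)|\le|\mathcal Z|^2q^{2t^3}\le W$.

Take $\mathbb P=A$ and build the output as follows.

1. For each $\omega\in\Omega$ and $Z\in\mathcal Z$ with $h_\omega^{-1}(Z)\ne\emptyset$, create $|w(Z)|$ people whose PSVs equal 1 exactly on $h_\omega^{-1}(Z)$. They are normal if $w(Z)>0$ and outliers if $w(Z)<0$.
2. For each $a\in A$, create $c|\Omega|$ outliers whose only PSV with value 1 is $a$.
3. Add normal points with the zero profile until $|\mathbb N|=|\mathbb O|$.

Step 3 is possible because Step 1 creates at most $W|\Omega|$ people, Step 2 creates at least $|A||\Omega|$ outliers, and $W\le|A|$. By (3) and (4), we have $|\mathbb P|\le\sqrt k$ and
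$$|\mathbb O|\le|\Omega|(c|A|+W)\le2W|\Omega|m_0\le m_0^{2+6/\ell}\le k.$$

**Part 3 (fairness):** Let $S\subseteq A$ with $1\le|S|\le t$. A person created for $(\omega,Z)$ has all the PSVs in $S$ exactly when $h_\omega(S)\subseteq Z$. By (5), among the Step 1 people with all the PSVs in $S$, the number of normal points minus the number of outliers is
$$\sum_{\omega\in\Omega}M(h_\omega(S)).$$
If $|S|\ge2$, this sum is zero by Lemma 1(c) and Lemma 2, and Steps 2 and 3 contribute nothing. If $|S|=1$, it equals $c|\Omega|$, which Step 2 cancels. The classes have equal size, so the output is $t$-fair.

**Part 4 (disparity):** Every outlier is covered by $\mathbb P$. At most $W|\Omega|$ normal points are covered, and $|\mathbb N|\ge|A||\Omega|$. By (3) and (4), the disparity is at least
$$\frac{|A|}{W}\ge m_0^{1-4/\ell}\ge k^{\frac{1-4/\ell}{2(1+3/\ell)(1+1/\ell)}}\ge k^{1/2-4/\ell}\ge k^{1/2-\varepsilon}.\qquad■$$

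For fixed $\delta,\varepsilon>0$ and large $k$, the hypothesis of Theorem 2 holds for every $2\le t\le(\log k)^{1/6-\delta}$. Together with Theorem 1, this proves the middle row of Table 2.

## 5 Consequences for the Domain Expert

**Choosing the Depth.** Fix $0<\varepsilon<1/2$ and a tolerated disparity between 1 and $k^{1/2-\varepsilon}$. Let $t^*$ be the least depth that certifies this tolerance for all outputs with at most $k$ outliers. Theorem 2, applied with $\varepsilon/2$, and Proposition 1(b) give
$$\Omega_\varepsilon\!\left(\Bigl(\frac{\log k}{\log\log k}\Bigr)^{1/6}\right)\le t^*\le\lfloor\log k\rfloor+1.$$
So the depth needed to rule out a disparity above $k^{0.49}$ is polynomially related to the depth needed to rule out any disparity.

**When an Audit Can Replace the Search.** The $\alpha$-VOD test of [6] asks for a descriptor covering all outliers and at most $\alpha$ normal points. The $(\alpha,\beta)$-VOD test may leave $\beta$ outliers uncovered. With the settings $\alpha=|\mathbb O|$ and $\alpha=|\mathbb O|-\beta\ge1$ respectively, a solution has $P(\text{Outlier}\mid X)\ge1/2$. For these settings, the usefulness of an audit changes at $|\mathbb N|\approx|\mathbb O|^{3/2}$.

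**Corollary 1** *(a) If an output is 3-fair and $|\mathbb N|>2|\mathbb O|^{3/2}\sqrt{1+\ln|\mathbb O|}$, then neither test has a solution with these settings.*

*(b) Let $t,\varepsilon,k$ satisfy the hypotheses of Theorem 2, with $\varepsilon<1/4$. There is a $t$-fair output with $|\mathbb O|\le k$ and $|\mathbb N|\ge\frac12|\mathbb O|^{3/2-2\varepsilon}$ in which some descriptor $X$ covers all outliers and has $P(\text{Outlier}\mid X)\ge1-k^{-\varepsilon}$. Every nonempty group defined by at most $t$ PSVs has outlier rate at most $k^{-1/2+2\varepsilon}$.*

**Proof:** (a) A solution covers no more normal points than outliers. Its disparity is therefore at least $|\mathbb N|/|\mathbb O|$, contradicting Theorem 1.

(b) In Theorem 2, replace each normal point by $n=\lfloor k^{1/2-2\varepsilon}\rfloor\ge\frac12|\mathbb O|^{1/2-2\varepsilon}$ copies. This preserves $t$-fairness and makes the common outlier rate $1/(n+1)$. The descriptor $\mathbb P$ now covers at most $k^{-\varepsilon}|\mathbb O|$ normal points. ■

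## 6 Conclusions, Limitations & Future Work

The example in [6] shows that single PSVs can conceal unfairness. We have shown that, with $k$ outliers, all combinations of $(\log k)^{1/6-\delta}$ PSVs can conceal a disparity of $k^{1/2-o(1)}$, and that this exponent is best possible from depth three onward. The construction uses only $m^{1+O(\varepsilon)}$ distinct profiles on $m$ PSVs. It therefore also gives $t$-wise indistinguishable distributions of nearly linear support that a disjunction separates, with $t$ a power of $\log m$.

The results have limitations. The construction is a worst case and needs very large $k$. It uses about $\sqrt k$ PSVs, which is unavoidable because the disparity of a 1-fair output is at most its number of PSVs. The guarantees of Section 3 assume exact fairness, and we do not claim them for audits that allow a tolerance.

We do not determine $R_t(k)$ when $t$ lies between $(\log k)^{1/6}$ and $\log k$. In particular, it remains open whether a disparity of $k^{\Omega(1)}$ can survive an audit of depth $(\log k)^{1-o(1)}$.
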